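# Uniformly valid two-sample instrumental variable inference after a search for change points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear instrumental variable model with changing structural coefficients and a common first stage, when the regimes are chosen from the data. With strong instruments, this choice invalidates conventional confidence intervals. We show that it need not do so when the instruments are near-weak or weak, so that the first stage is of order $1/r_T$ with $r_T\to\infty$.

First, suppose the instruments are external shocks and the regimes are chosen by any rule that does not look at them. Then two-sample GMM and Anderson–Rubin statistics keep their fixed-date distributions, provided each regime consists of $K=o(r_T^2)$ episodes. This threshold is sharp, and we derive the exact worst-case size at the boundary. The minimax rate after such a search is $(r_T+\sqrt K)/\sqrt T$, against $r_T\sqrt K/\sqrt T$ after an unrestricted search.

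Second, for general instruments, a simple dating rule gives intervals that are both oracle efficient and uniformly valid over the number, dates and sizes of well-separated changes. This requires coefficient changes to be at most $C_T=o(r_T)$ times the accompanying changes in observable second moments. That order is also necessary.

## 1 Introduction

Studies of fiscal multipliers and of the Phillips curve routinely report instrumental variable (IV) estimates by regime; see Ramey and Zubairy (2018) and Hall, Han and Boldea (2012). Antoine, Boldea and Zaccaria (2024), henceforth ABZ, show that these estimates can be sharpened when the first stage is common to the regimes. Their two-sample GMM (TSGMM) estimator allows for near-weak instruments.

The regimes, however, are seldom known. ABZ prove that estimating the date is harmless for a single change of fixed size. For several changes they propose a sequence of pre-tests with a Bonferroni correction. Their theory does not cover weak instruments, small changes, or regimes picked after inspecting the data. The literature suggests that this gap cannot be closed for free. Conventional intervals undercover when a break is small (Elliott and Müller, 2014), and selection procedures that imitate an oracle are not uniformly valid (Leeb and Pötscher, 2005).

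We show that *a small first stage removes this obstacle*. The sampling error of an IV estimator is of order $r_T/\sqrt T$. Almost all of it comes from variation in the instrument that is unrelated to the other data. A search that does not see the instrument can only exploit the remainder, which has the OLS order $1/\sqrt T$. The same search can nevertheless find changes much smaller than an IV standard error.

Our first result concerns *arbitrary searches*. The researcher may use all data other than the instruments in any way, and need not record how. If each selected regime has $K=o(r_T^2)$ episodes, inference on regime averages can proceed as if the regimes had been fixed in advance. This holds for any coefficient path, and conditionally on everything the researcher saw.

Our second result concerns *the coefficient at a given date*, and allows for lagged instruments. We date the changes from second moments and then apply TSGMM without adjustment. The intervals have uniformly correct coverage and are asymptotically equivalent to those of an oracle. The main restriction is that a change in the coefficients is not almost exactly offset by a change in the error moments.

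We then show that *both conditions are sharp*. We compute the worst-case size when $K$ is proportional to $r_T^2$, and we prove that no estimator retains the fixed-date rate when $K/r_T^2\to\infty$. The costs of searching and of weak identification add when the instrument is hidden, and multiply when it is not.

Several earlier ideas are close to ours. Dating changes by OLS in models with endogenous regressors is due to Perron and Yamamoto (2015), who also note that exact offsets are a knife-edge case. Our contribution is the uniform theory for the IV inference that follows. Selection while blind to treatment assignment is studied in clinical trials by Posch and Proschan (2012) and Żebrowska, Posch and Magirr (2016). The latter also quantify the effect of partial unblinding. Russo and Zou (2016) and Tian and Taylor (2018) show that noise limits selection bias. In our first result the instrument supplies the noise.

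Other valid methods adjust the inference instead. Elliott and Müller (2014) modify the tests, Berk et al. (2013) widen the intervals, and Andrews, Kitagawa and McCloskey (2021) condition on a known selection rule. With weak instruments, Magnusson and Mavroeidis (2014), Bi, Kang and Taylor (2020) and Casini et al. (2025) treat specific rules that select on the first stage. To our knowledge, the two thresholds and the minimax rates below are new.

Section 2 sets out the model. Section 3 treats arbitrary searches and Section 4 the dating rule. Section 5 establishes sharpness, and Section 6 concludes. All proofs are in the Appendix.

## 2 Framework and examples

For $t=1,\dots,T$, let
$$
y_t=X_t'\theta_t+u_t,\qquad X_t'=Z_t'\Pi_T+v_t',\qquad E[Z_tu_t]=0,\quad E[Z_tv_t']=0,
$$
with $p$ endogenous regressors and $q\ge p$ instruments. The path $\theta_t$ is nonrandom. The errors need not have mean zero, so they can absorb an intercept and controls that are uncorrelated with $Z_t$. We do not treat controls that are correlated with $Z_t$.

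Write $W_t=(y_t,X_t')'$, $g_t=\operatorname{vec}(Z_tW_t')$ and $Q_t=E[Z_tZ_t']$. Then
$$
E[Z_tW_t']=Q_t\Pi_T(\theta_t,I_p).\tag{2.1}
$$

All distributions may depend on $T$. The dimensions and the constants $c<\infty$, $s>2$ and $\epsilon\in(0,1)$ are fixed. Our limits hold along every sequence of distributions satisfying the assumptions. They are therefore uniform over any class in which every sequence satisfies them.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_s$ for the $L^s$ norm. An array $\xi_t$ has *regular sums* if, for a constant $C$ not depending on $a$, $n$ or $T$,
$$
\Big\|\sum_{t=a+1}^{a+n}(\xi_t-E\xi_t)\Big\|_s\le C\sqrt n .
$$
This is a standard consequence of weak dependence, and it does not require stationarity.

**Assumption 1** *(Regularity of the parameters and identification strength)*

(i) $|\theta_t|\le c$ and $|\Pi_T|\le c/r_T$, where $r_T\to\infty$ and $r_T\le\sqrt T$.

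(ii) The eigenvalues of $Q_t$ lie in $[1/c,c]$, and $Z_tZ_t'$ has regular sums.

Assumption 1 asks for a small first-stage partial $R^2$. The first-stage $F$ statistic may be bounded or may diverge, and $\Pi_T$ may be zero. We call identification *near-weak* if the smallest singular value of $\sqrt T\Pi_T$ diverges. For comparison, Casini et al. (2025) find a median $F$ statistic of 12.63 in published time series specifications. With one instrument and a few hundred observations, this corresponds to a partial $R^2$ of a few percent.

We have three examples in mind.

**Local projections with a noisy proxy.** The economy is driven by shocks $\eta_t$, and the instrument measures one of them with considerable error, as in Stock and Watson (2018). The researcher chooses regimes using macroeconomic series and knowledge of history. These are all functions of the shocks.

**Randomly assigned instruments.** The instrument is independent of the errors and has a small effect on the regressor. The index $t$ may also order individuals by an exogenous covariate, in which case the regimes are subgroups.

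**Phillips curves.** The instruments are lags of the endogenous variables, so a researcher who sees those variables also sees the instruments. This case falls under Section 4 only.

## 3 Two-sample GMM estimators after an arbitrary search

### 3.1 Estimators and test statistics

A *split* is a possibly random list $I_1,\dots,I_J$ of disjoint subsets of $\{1,\dots,T\}$, with $J$ bounded. Define
$$
R_j=(R_{y,j},R_{x,j})=T^{-1/2}\sum_{t\in I_j}Z_tW_t',\qquad \hat Q_j=T^{-1}\sum_{t\in I_j}Z_tZ_t',
$$
and let $\hat\Sigma_j$ be a variance estimator for $\operatorname{vec}R_j$.

The TSGMM estimator $\hat\psi$ of $\psi=(\theta_1',\dots,\theta_J',(\operatorname{vec}\Pi)')'$ minimizes $\sum_jG_j(\psi)'\hat S_j^{-1}G_j(\psi)$, where
$$
G_j(\psi)=\operatorname{vec}\big(R_{y,j}-R_{x,j}\theta_j,\ R_{x,j}-\sqrt T\hat Q_j\Pi\big),
$$
$$
\hat S_j=B(\tilde\theta_j)\hat\Sigma_jB(\tilde\theta_j)',\qquad B(\theta)=\begin{pmatrix}1&-\theta'\\0&I_p\end{pmatrix}\otimes I_q .
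$$
Here $\theta_j$ is the coefficient for regime $j$, and $\tilde\theta_j$ is its 2SLS estimator on $I_j$. These are the moment conditions of ABZ, written for $J$ regimes. The usual variance estimator is $\hat V=(\hat D'\hat S^{-1}\hat D)^{-1}$, with $\hat D=-\partial G/\partial\psi'$ and $\hat S=\operatorname{diag}(\hat S_j)$.

For weak instruments we use a two-sample Anderson–Rubin statistic for the hypothesis $\sum_jw_j\theta_j=\vartheta$, where $w\in\mathbb R^J$ is nonzero. Let $\hat\Gamma$ stack the vectors $\operatorname{vec}(\hat Q_j^{-1}R_j)$, and let
$$
\hat\Omega=\operatorname{diag}\big[(I_{p+1}\otimes\hat Q_j^{-1})\hat\Sigma_j(I_{p+1}\otimes\hat Q_j^{-1})\big].
$$
Let $L$ be the linear space of stacked vectors $\operatorname{vec}(\gamma_j,\Pi)$ with a common $\Pi$. Let $L_\vartheta$ be its subspace on which $\sum_jw_j\gamma_j=\Pi\vartheta$. Then
$$
AR(\vartheta)=\min_{\Gamma\in L_\vartheta}|\hat\Omega^{-1/2}(\hat\Gamma-\Gamma)|^2-\min_{\Gamma\in L}|\hat\Omega^{-1/2}(\hat\Gamma-\Gamma)|^2 .
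$$

Neither procedure accounts for the way the split was chosen. The next definition says when this is justified.

**Definition 1** *(Ignorable split)* Let $\mathcal C_T$ be a $\sigma$-field, and let $\theta_1^*,\dots,\theta_J^*$ be bounded targets. Put
$$
\Delta_j=\operatorname{vec}\big(R_j-\sqrt T\hat Q_j\Pi_T(\theta_j^*,I_p)\big).
$$
The split is *ignorable given $\mathcal C_T$* if the following hold, possibly after a modification on an event of vanishing probability.

(i) $J$ and the targets are $\mathcal C_T$-measurable.

(ii) $\hat Q_j-\bar Q_j\to_p0$ and $\hat\Sigma_j-\bar\Sigma_j\to_p0$, for $\mathcal C_T$-measurable symmetric matrices $\bar Q_j,\bar\Sigma_j$ with eigenvalues in a fixed compact subset of $(0,\infty)$.

(iii) Let $\zeta_T$ stack the vectors $\bar\Sigma_j^{-1/2}\Delta_j$. The bounded Lipschitz distance between the law of $\zeta_T$ given $\mathcal C_T$ and $N(0,I)$ tends to zero in probability.

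**Proposition 1** *(Inference after an ignorable split)* If the split is ignorable, the following limits hold conditionally on $\mathcal C_T$, in probability, and hence also unconditionally.

(i) For any $\Pi_T$ and any $\mathcal C_T$-measurable $w\ne0$, $AR(\sum_jw_j\theta_j^*)\to_d\chi^2_q$.

(ii) Under near-weak identification, $a'(\hat\psi-\psi^*)/(a'\hat Va)^{1/2}\to_dN(0,1)$ for any $\mathcal C_T$-measurable $a\ne0$. Here $\psi^*$ collects the targets and $\Pi_T$.

### 3.2 Searches that do not use the instruments

Let $\mathcal W$ be the information used in the search. It will typically contain all past and future values of $y_t$, $X_t$ and other series, but not the instruments. We call a $\mathcal W$-measurable split *blind*.

**Assumption 2** *(Weak predictability of the moments)* There are $\sigma$-fields $\mathcal W=\mathcal G_0\subset\mathcal G_1\subset\dots\subset\mathcal G_T$ such that $g_t$ is $\mathcal G_t$-measurable. With $m_t=E[g_t\mid\mathcal G_{t-1}]$:

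(i) $r_Tm_t$ has regular sums;

(ii) $g_tg_t'$ has regular sums, and the eigenvalues of $E[g_tg_t']$ lie in $[1/c,c]$.

Part (i) says that the predictable part of the moments is as small as the first stage. Proposition 2 below gives primitive conditions.

Let $\mathcal I_K$ be the family of subsets of $\{1,\dots,T\}$ that have at least $\epsilon T$ elements and are unions of at most $K$ intervals. We call these intervals *episodes*. Ordinary change point regimes have $K=1$, and recurring regimes have $K>1$.

**Theorem 1** *(Blind searches are ignorable)* Let Assumptions 1 and 2 hold, and let $K=K_T=o(r_T^2)$. Take any blind split with all $I_j\in\mathcal I_K$, and set $\hat\Sigma_j=T^{-1}\sum_{t\in I_j}g_tg_t'$. Then the split is ignorable given $\mathcal W$, for any bounded $\mathcal W$-measurable targets such that
$$
b_j:=T^{-1/2}\sum_{t\in I_j}Q_t\Pi_T(\theta_t-\theta_j^*)\to_p0.\tag{3.1}
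$$
In particular, if $Q_t=\omega_tQ$ for positive scalars $\omega_t$, this holds for every path $\theta_t$ with
$$
\theta_j^*=\sum_{t\in I_j}\omega_t\theta_t\Big/\sum_{t\in I_j}\omega_t .
$$

The selected model may be wrong. Because the first stage is common, the target is still the average coefficient over the selected regime, with equal weights when $Q_t$ is constant.

Blind pre-tests need no Bonferroni correction, however many are run. A test of constant coefficients at a blindly selected date uses $\chi^2_q$ critical values rather than those of a supremum statistic. Since the limits are conditional on $\mathcal W$, they also survive a blind decision on whether to report the results, provided reporting has probability bounded away from zero.

**Proposition 2** *(Primitive conditions)* Let the pairs $(Z_t,\eta_t)$, $t\in\mathbb Z$, be independent across $t$. Let $\mathcal W$ be generated by all the $\eta_t$ and any independent randomization, and let $\mathcal G_t$ add $Z_1,\dots,Z_t$. Suppose that:

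- $W_t$ is a function of $(\eta_l)_{l\in\mathbb Z}$, and $\|W_t\|_{4s},\|Z_t\|_{4s}\le c$;
- replacing $\eta_l$ by an independent copy changes $W_t$ by at most $\delta_{t-l}$ in $L^{4s}$, where $\sum_{k\in\mathbb Z}\delta_k\le c$;
- $\sup_t\|E[Z_t\mid\eta_t]\|_{2s}=O(1/r_T)$.

Then $Z_tZ_t'$, $g_tg_t'$ and $r_Tm_t$ have regular sums. When $r_T\to\infty$, the last condition holds in each of the following cases.

(a) $Z_t=A_t\eta_t/r_T+Z_t^0$, with $E[Z_t^0\mid\eta_t]=0$ and $\|A_t\eta_t\|_{2s}\le c$.

(b) $\eta_t=e_t+A_tZ_t/r_T$, with $|A_t|\le c$ and $EZ_t=0$. Here $e_t$ is independent of $Z_t$ and has a positive density $f_t$. Uniformly in $t$ and $T$, $\nabla\log f_t$ is Lipschitz, and $Z_t$ and $\nabla\log f_t(e_t)$ are sub-Gaussian.

Cases (a) and (b) are the first two examples of Section 2. The economy may be nonlinear and nonstationary, and $W_t$ may contain leads. Some smoothness is needed in (b): if $v_t$ were integer valued, the fractional part of $X_t$ could reveal the instrument.

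## 4 Two-sample GMM estimators with change points of unknown size

Theorem 1 covers averages over the selected regimes. We now target the coefficient at a given date, and we drop Assumption 2. Let $h_t$ be an observable vector of fixed dimension. The leading choice is $h_t=\operatorname{vech}(W_tW_t')$.

**Assumption 3** *(Regularity and visibility of the changes)* There are nonrandom dates $0=\tau_0<\dots<\tau_{m+1}=T$, at least $\epsilon T$ apart, and nonrandom vectors $\theta_{(i)}$ and $H_i$ such that:

(i) $\theta_t=\theta_{(i)}$ on $(\tau_{i-1},\tau_i]$;

(ii) $\max_{n\le T}|\sum_{t\le n}(h_t-H(t))|=O_P(\sqrt T)$, where $H(t)=H_i$ on $(\tau_{i-1},\tau_i]$;

(iii) $|\theta_{(i+1)}-\theta_{(i)}|\le C_T|H_{i+1}-H_i|$ for $i=1,\dots,m$.

The number $m\ge0$ of changes is unknown, and there is *no lower bound on their size*. Part (iii) holds with a constant $C_T$ if $E[X_tX_t']$ is a fixed nonsingular matrix and $E[X_tu_t]$ is stable, because $E[X_ty_t]$ then changes by $E[X_tX_t'](\theta_{(i+1)}-\theta_{(i)})$. The error moments may also change. When $C_T\to\infty$, part (iii) excludes only increasingly exact offsets.

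**Assumption 4** *(Regularity at fixed dates)* The array $g_t$ has regular sums. For every nonrandom sequence of partitions into intervals $I_j$ of length at least $\epsilon T$, there are nonrandom symmetric matrices $\bar\Sigma_j$, with eigenvalues in $[1/c,c]$, such that:

(i) the vectors $\bar\Sigma_j^{-1/2}T^{-1/2}\sum_{t\in I_j}(g_t-Eg_t)$ are jointly asymptotically standard normal;

(ii) $\hat\Sigma_j-\bar\Sigma_j\to_p0$ when $\hat\Sigma_j$ is computed on any interval whose endpoints are within $o_P(T)$ of those of $I_j$.

Assumption 4 is the usual central limit theorem together with consistency of a HAC estimator. It does not restrict the correlation between $g_t$ and $h_t$.

The dating rule is a moving-sum procedure, as in Eichinger and Kirch (2018), with a randomized threshold. Fix a sequence $\kappa_T\to\infty$.

1. Set $\ell=\lfloor\epsilon T/4\rfloor$. For $\ell\le t\le T-\ell$, compute
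$$
D(t)=T^{-1/2}\Big|\sum_{k=t+1}^{t+\ell}h_k-\sum_{k=t-\ell+1}^{t}h_k\Big| .
$$
2. Draw $U$ uniformly on $[1,2]$, independently of the data.
3. Find the remaining date that maximizes $D$. If $D>\kappa_TU$ there, record this date, delete all dates within distance $2\ell$ of it, and repeat. Otherwise stop.
4. Split the sample at the recorded dates and apply Section 3.1.

Let $d_i=\ell|H_{i+1}-H_i|/\sqrt T$ and $\mathcal S=\{i:d_i>\kappa_TU\}$. The *oracle split* cuts the sample at the true dates $\tau_i$, $i\in\mathcal S$. When every change satisfies $\sqrt T|H_{i+1}-H_i|/\kappa_T\to\infty$, it is eventually the true partition.

**Theorem 2** *(Uniform oracle property)* Let Assumptions 1, 3 and 4 hold, and let $\kappa_TC_T/r_T\to0$.

(i) With probability tending to one, the rule records one date for each $i\in\mathcal S$ and no other date. The estimated split is ignorable given $U$. The target $\theta_j^*$ may be the value of $\theta_t$ at any $U$-measurable date in the $j$th oracle regime.

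(ii) Let $t_T$ be a nonrandom date at distance at least $\delta T$ from $\tau_1,\dots,\tau_m$, for some $\delta>0$. The level $1-\alpha$ Anderson–Rubin set for the estimated regime containing $t_T$ covers $\theta_{t_T}$ with probability tending to $1-\alpha$. Under near-weak identification, so does the TSGMM Wald interval for each component.

(iii) Under near-weak identification, each component of the TSGMM estimator differs from its oracle counterpart by $o_P(1)$ standard errors. The ratio of the two standard errors tends to one in probability.

For example, $\kappa_T=\log T$ works whenever $r_T/C_T$ grows at least like a power of $T$. The rule does miss small changes. However, a missed change in $\theta_t$ is $O(\kappa_TC_T/\sqrt T)$, which is negligible beside $r_T/\sqrt T$.

The draw of $U$ makes borderline detections unlikely. This device is used in reproducible learning by Impagliazzo et al. (2022). If Assumption 2 holds and $h_t$ is $\mathcal W$-measurable, part (ii) also holds with $U=1$ and the variance estimator of Theorem 1.

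## 5 Limits to ignoring the search

For sharpness it suffices to consider a Gaussian submodel. Let $p=q=1$ and $r_T\ge2$. Let $\mathcal P_T$ be the class of laws under which the vectors $(Z_t,y_t,X_t)$ are independent and centered Gaussian, with covariance
$$
\Xi_t=\begin{pmatrix}1&\theta_t/r_T&1/r_T\\ \theta_t/r_T&\sigma_t^2&\beta_t\\ 1/r_T&\beta_t&1\end{pmatrix},\qquad |\theta_t|,|\beta_t|\le\tfrac14,\quad 1\le\sigma_t^2\le2 .
$$
Let $\mathcal W$ be generated by $W_1,\dots,W_T$ and independent randomization. This class satisfies Assumptions 1 and 2 when $r_T\to\infty$ and $r_T\le\sqrt T$. Below, $N$ is standard normal and $z$ is its $1-\alpha/2$ quantile.

### 5.1 Worst-case size at the threshold

Suppose $\Xi_t$ is constant over time. For a single selected regime $I$, the Anderson–Rubin statistic at the true value is
$$
AR_I=\Big(\sum_{t\in I}Z_tu_t\Big)^2\Big/\sum_{t\in I}Z_t^2u_t^2 .
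$$
Let $\rho_T$ be the partial correlation of $Z_t$ and $X_t$ given $u_t$, which is of exact order $1/r_T$. Define
$$
\Upsilon(\lambda)=\inf_{x\in\mathbb R}\Big\{\lambda x+\frac{x}{e^x-1}\Big\},\qquad 0<\lambda\le1 .
$$

**Theorem 3** *(Exact worst-case size)* Let $r_T\to\infty$, $K\to\infty$, $K\log^2T=o(T)$ and $K\rho_T^2\to\nu\in[0,\infty]$. Then
$$
\sup_{\text{blind }I\in\mathcal I_K}P(AR_I>z^2)\ \longrightarrow\ P\left(\Big|N+\sqrt{2\nu\,\Upsilon(\epsilon)/\epsilon}\Big|>z\right).
$$
The limit equals $\alpha$ if and only if $\nu=0$.

For example, $\Upsilon(1/2)=1$, so the shift is $2\sqrt\nu$ when the regime must cover half the sample. The limiting size of a 5% test is then about 5.5% at $\nu=0.01$, 9.7% at $\nu=0.1$ and 52% at $\nu=1$.

### 5.2 Bounds for all procedures

One might hope that another estimator could undo the effect of the search. Let $\bar\theta_I=|I|^{-1}\sum_{t\in I}\theta_t$. An estimator may use all the data and the selected set $I\in\mathcal I_K$, but it does not know the rule that produced $I$.

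**Theorem 4** *(Minimax rates after a search)* Let $\epsilon\le1/4$, and put
$$
a_T=\frac{r_T+\sqrt K}{\sqrt T}\ \text{ for blind rules},\qquad a_T=\frac{r_T\sqrt K}{\sqrt T}\ \text{ for unrestricted rules}.
$$
For either class of rules, suppose $a_T\to0$.

(i) The IV estimator on $I$ has error $O_P(a_T)$ for $\bar\theta_I$, uniformly over $\mathcal P_T$ and over the rules.

(ii) There is $c_0>0$ such that, for all large $T$,
$$
\inf_{\hat\theta}\ \sup_{P\in\mathcal P_T,\ \text{rule}}P\big(|\hat\theta-\bar\theta_I|\ge c_0a_T\big)\ge\tfrac1{14}.
$$

Thus the fixed-date rate $r_T/\sqrt T$ survives a blind search if and only if $K=O(r_T^2)$. It survives an unrestricted search only if $K$ is bounded.

Finally, a suitable $\kappa_T$ exists in Theorem 2 exactly when $C_T=o(r_T)$. The next result shows that this order cannot be improved. It uses the contiguity argument of Leeb and Pötscher (2005).

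**Theorem 5** *(Necessity of the visibility rate)* Let $2\le r_T=o(\sqrt T)$, $\liminf C_T/r_T>0$, $\epsilon<1/2$ and $h_t=\operatorname{vech}(W_tW_t')$. Let $P^0\in\mathcal P_T$ have $\theta_t=\beta_t=0$ and $\sigma_t=1$.

Consider any interval for the coefficient at date $1$ whose endpoints, under $P^0$, are within $o_P(r_T/\sqrt T)$ of those of the full-sample Wald interval. Its smallest coverage over the laws in $\mathcal P_T$ that satisfy Assumption 3 tends to zero.

With strong instruments and a fixed positive $C_T$, Theorem 5 is the familiar impossibility result. Theorem 2 shows that, for the same $C_T$, the impossibility disappears as soon as $r_T\to\infty$.

## 6 Conclusion

When the first stage is small, regimes can be chosen from the outcome and the regressors without changing the first-order theory of two-sample IV inference. For external instruments this holds for every blind search with $o(r_T^2)$ episodes per regime. For general instruments and visible changes, an explicit rule combines uniform validity with oracle efficiency. Both rate conditions are sharp. In practice, the results favor settling the regimes before examining any regression on the instruments.

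The results are asymptotic, and Theorem 3 indicates how much distortion remains when $K\rho_T^2$ is not negligible. Like the efficiency gain of TSGMM, they maintain a common first stage. They do not justify pre-testing that assumption, since such a test uses the instruments.

# Appendix

## A Proof of theoretical results

Throughout, $C$ denotes a constant that does not depend on $T$ or $K$. We begin with a maximal inequality.

**Lemma A.1** If $\xi_t$ has regular sums, then
$$
E\max_I\Big|\sum_{t\in I}(\xi_t-E\xi_t)\Big|\le C\sqrt{KT},
$$
where the maximum is over unions of at most $K$ intervals in $\{1,\dots,T\}$.

*Proof.* Center the array and pad it with zeros, so that its length is a power of two not exceeding $2T$. At level $k$ there are $2^k$ dyadic intervals. Their sums $S_{k,i}$ satisfy $\|S_{k,i}\|_s\le C(T2^{-k})^{1/2}$.

Every interval is a disjoint union of dyadic intervals, with at most two from each level. Hence $I$ uses at most $n_k=\min(2K,2^k)$ intervals of level $k$. By Hölder's inequality, their contribution is at most $n_k^{1-1/s}(\sum_i|S_{k,i}|^s)^{1/s}$. This bound does not depend on $I$, and its mean is at most
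$$
C\sqrt T\,n_k^{1-1/s}\,2^{-k(1/2-1/s)}.
$$
For $2^k\le2K$ this equals $C\sqrt T2^{k/2}$. For $2^k>2K$ it decreases geometrically, because $s>2$. Both ranges sum to $O(\sqrt{KT})$. $\square$

For any split, (2.1) gives
$$
\Delta_j=T^{-1/2}\sum_{t\in I_j}(g_t-Eg_t)+\operatorname{vec}(b_j,0)-T^{-1/2}\operatorname{vec}\sum_{t\in I_j}(Z_tZ_t'-Q_t)\Pi_T(\theta_j^*,I_p).\tag{A.1}
$$
If $I_j$ has at most $K$ episodes, the last term is $O_P(\sqrt K/r_T)$ by Assumption 1 and Lemma A.1.

**• Proof of Proposition 1:**

A bar denotes the $\mathcal C_T$-measurable quantity built from $\bar Q_j$, $\bar\Sigma_j$ and $\theta_j^*$.

*Part (i).* Let $\Gamma^*$ stack the vectors $\operatorname{vec}(\sqrt T\Pi_T(\theta_j^*,I_p))$. For $\vartheta=\sum_jw_j\theta_j^*$ we have $\Gamma^*\in L_\vartheta$, and $L_\vartheta$ has codimension $q$ in $L$. Therefore
$$
AR(\vartheta)=|\hat P\hat\Omega^{-1/2}(\hat\Gamma-\Gamma^*)|^2,
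$$
where $\hat P$ projects onto the orthogonal complement of $\hat\Omega^{-1/2}L_\vartheta$ in $\hat\Omega^{-1/2}L$.

This projection has rank $q$. It is continuous in the weighting matrix and the subspaces, and the subspaces range over a compact set. Hence $\hat P-\bar P\to_p0$. Also $\hat\Omega^{-1/2}(\hat\Gamma-\Gamma^*)=\bar O\zeta_T+o_P(1)$, for a $\mathcal C_T$-measurable orthogonal matrix $\bar O$. The map $\zeta\mapsto|\bar P\bar O\zeta|$ is 1-Lipschitz, so Definition 1(iii) gives the result.

*Part (ii).* Write $\sqrt T\Pi_T=P_TN_T$, where $N_T=(T\Pi_T'\Pi_T)^{1/2}$ and $P_T'P_T=I_p$. Since $N_T^{-1}\to0$ and $\Delta_j=O_P(1)$,
$$
R_{x,j}N_T^{-1}=\bar Q_jP_T+o_P(1),\qquad R_{y,j}-R_{x,j}\theta_j^*=O_P(1).
$$
Thus $N_T(\tilde\theta_j-\theta_j^*)=O_P(1)$. It follows that $\hat S-\bar S\to_p0$, where $\bar S=\bar F\bar F'$ and $\bar F=\operatorname{diag}(B(\theta_j^*)\bar\Sigma_j^{1/2})$.

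The moments are linear, with $G(\psi)=\bar F\zeta_T-\hat D(\psi-\psi^*)$. Put $\Lambda=\operatorname{diag}(I_J\otimes N_T,\sqrt TI_{pq})$. Then $\hat D\Lambda^{-1}=\bar D+o_P(1)$, where the nonzero blocks of $\bar D$ are $\bar Q_jP_T$ and $I_p\otimes\bar Q_j$. The singular values of $\bar D$ are bounded away from zero and infinity. With $\bar V=(\bar D'\bar S^{-1}\bar D)^{-1}$,
$$
\Lambda(\hat\psi-\psi^*)=\bar V\bar D'\bar S^{-1}\bar F\zeta_T+o_P(1),\qquad \Lambda\hat V\Lambda=\bar V+o_P(1).\tag{A.2}
$$
Let $\bar a=\Lambda^{-1}a/|\Lambda^{-1}a|$. The $t$-ratio equals $\bar w'\zeta_T+o_P(1)$, where $\bar w=\bar F'\bar S^{-1}\bar D\bar V\bar a/(\bar a'\bar V\bar a)^{1/2}$. This is a $\mathcal C_T$-measurable unit vector, which proves the claim. $\blacksquare$

**• Proof of Theorem 1:**

Take $\bar Q_j=T^{-1}\sum_{t\in I_j}Q_t$ and $\bar\Sigma_j=T^{-1}\sum_{t\in I_j}E[g_tg_t']$. They are $\mathcal W$-measurable, with eigenvalues in $[\epsilon/c,c]$. By Lemma A.1, they differ from $\hat Q_j$ and $\hat\Sigma_j$ by $O_P(\sqrt{K/T})=o_P(1)$.

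Since $Em_t=Eg_t$, applying Lemma A.1 to $r_Tm_t$ in (A.1) gives
$$
\Delta_j=T^{-1/2}\sum_{t\in I_j}(g_t-m_t)+O_P(\sqrt K/r_T)+o_P(1).\tag{A.3}
$$
Both remainders vanish, because $K=o(r_T^2)$.

Work along any subsequence. Let $A_T\in\mathcal W$ be events on which $J$ equals a fixed number, with $P(A_T)$ bounded away from zero. For a unit vector $(a_1',\dots,a_J')'$, define
$$
x_t=T^{-1/2}\sum_j1\{t\in I_j\}\,a_j'\bar\Sigma_j^{-1/2}(g_t-m_t).
$$
The weights and the event $A_T$ are $\mathcal G_0$-measurable. Hence $x_t$ is a martingale difference array under $P(\cdot\mid A_T)$.

By Assumption 2(ii), the fourth moments of $g_t$ are bounded. Therefore
$$
E[\max_tx_t^2\mid A_T]\le\Big(\sum_tE[x_t^4\mid A_T]\Big)^{1/2}=O(T^{-1/2}).
$$
Assumption 2(i) and (2.1) give $\|m_t\|_2\le C/r_T$. Since the regimes are disjoint,
$$
\sum_tx_t^2=\sum_ja_j'\bar\Sigma_j^{-1/2}\hat\Sigma_j\bar\Sigma_j^{-1/2}a_j+O_P(1/r_T)\to_p1 .
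$$
A martingale difference array with these two properties satisfies $\sum_tx_t\to_dN(0,1)$ (McLeish, 1974, Theorem 2.3). By (A.3), $\zeta_T\to_dN(0,I)$ given $A_T$.

Now fix a value of $J$, a bounded Lipschitz function $f$ and $\delta>0$. Consider the event on which $J$ takes this value and $E[f(\zeta_T)\mid\mathcal W]$ exceeds the standard normal mean of $f$ by $\delta$. Its probability must tend to zero, since otherwise it could serve as $A_T$ along a subsequence. The same holds for $-f$. A countable convergence-determining family of functions then yields Definition 1(iii).

Finally, if $Q_t=\omega_tQ$, the weighted average makes $b_j$ exactly zero. $\blacksquare$

**• Proof of Proposition 2:**

Independence gives $m_t=W_t\otimes E[Z_t\mid\eta_t]$. Let $\xi_t$ be any of the three arrays. By Hölder's inequality, replacing $(Z_l,\eta_l)$ by an independent copy changes $\xi_t$ by at most $\delta'_{t-l}=C(\delta_{t-l}+1\{t=l\})$ in $L^s$.

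We use the projection argument of Wu (2005). Let $\mathcal F_l$ be generated by the pairs up to time $l$, and let $\mathsf P_l=E[\cdot\mid\mathcal F_l]-E[\cdot\mid\mathcal F_{l-1}]$. Then
$$
\xi_t-E\xi_t=\sum_{k\in\mathbb Z}\mathsf P_{t-k}\xi_t,\qquad \|\mathsf P_{t-k}\xi_t\|_s\le\delta_k' .
$$
For fixed $k$, the terms $\mathsf P_{t-k}\xi_t$ are martingale differences in $t$. By Burkholder's inequality, a sum of $n$ of them has $L^s$ norm at most $C\sqrt n\,\delta_k'$. Summing over $k$ shows that $\xi_t$ has regular sums.

Case (a) is immediate. In case (b), for any bounded function $\phi$, a change of variables gives
$$
E\big[Z_t\phi(\eta_t)f_t(\eta_t)/f_t(e_t)\big]=E[Z_t]\int\phi f_t=0 .
$$
Hence $E[Z_t\mid\eta_t]=E[Z_t(1-e^{\Theta})\mid\eta_t]$, where $\Theta=\log f_t(\eta_t)-\log f_t(e_t)$. The Lipschitz condition gives $|\Theta|\le C(|Z_t|^2+|\nabla\log f_t(e_t)|^2)/r_T$. Using $|1-e^\Theta|\le|\Theta|e^{|\Theta|}$ and sub-Gaussianity, we obtain $\|Z_t(1-e^\Theta)\|_{2s}\le C/r_T$ for large $T$. $\blacksquare$

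**• Proof of Theorem 2:**

**Step 1: the recorded dates.** Let $\mathcal N_i=\{t:|t-\tau_i|<\ell\}$. Replace $h_t$ by $H(t)$ in $D$, and call the result $D^0$. Then $D^0(t)=d_i(1-|t-\tau_i|/\ell)$ on $\mathcal N_i$, and $D^0=0$ outside these sets. By Assumption 3(ii), $M_T=\max_t|D(t)-D^0(t)|=O_P(1)$.

Work on the event $M_T<\kappa_T/2$, whose probability tends to one. Every recorded date then lies in some $\mathcal N_i$. The deletion that follows removes all of $\mathcal N_i$ and no point of another $\mathcal N_{i'}$, since the true dates are at least $4\ell$ apart. So the rule records one maximizer $\hat\tau_i$ of $D$ on $\mathcal N_i$ for each $i$ in a set $\hat{\mathcal S}$, where
$$
\{i:d_i>\kappa_TU+M_T\}\subset\hat{\mathcal S}\subset\{i:d_i>\kappa_TU-M_T\}.
$$
From $D(\hat\tau_i)\ge D(\tau_i)$ we get $D^0(\hat\tau_i)\ge d_i-2M_T$. Hence
$$
|\hat\tau_i-\tau_i|\,|H_{i+1}-H_i|\le2M_T\sqrt T,\qquad |\hat\tau_i-\tau_i|\le4M_T\ell/\kappa_T=o_P(T).\tag{A.4}
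$$

**Step 2: the bias.** Let $\hat I_j$ be the estimated regimes. Let $I_j^0$ be the regimes cut at $\tau_i$, $i\in\hat{\mathcal S}$, and let $\theta_j^*$ be any value of $\theta_t$ on $I_j^0$.

Every missed change has $d_i\le3\kappa_T$. By Assumption 3(iii), $|\theta_t-\theta_j^*|\le CC_T\kappa_T/\sqrt T$ on $I_j^0$. A date of $\hat I_j\setminus I_j^0$ lies between some $\tau_i$ and $\hat\tau_i$, and has an additional error of at most $C_T|H_{i+1}-H_i|$. By (A.4), these additional errors sum to at most $4C_TM_T\sqrt T$. Therefore, on either $\hat I_j$ or $I_j^0$,
$$
|b_j|\le CC_T(\kappa_T+M_T)/r_T\to_p0.\tag{A.5}
$$

**Step 3: the selection.** For any fixed $M$ and large $T$,
$$
P(\hat{\mathcal S}\ne\mathcal S)\le P(M_T>M)+\sum_iP(|d_i-\kappa_TU|\le M)\le P(M_T>M)+2mM/\kappa_T .
$$
Thus $\hat{\mathcal S}=\mathcal S$ with probability tending to one, and we may take $I_j^0$ to be the oracle regimes. Given $U$, these form one of at most $2^m$ nonrandom partitions, with $m\le1/\epsilon$. The law of the data does not depend on $U$, so Assumption 4 applies conditionally on $U$.

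Apply Lemma A.1 with $K=1$ on windows of length $\delta T$ around the $\tau_i$, and let $\delta\downarrow0$. Together with (A.4), this gives
$$
T^{-1/2}\sum_{t\in\hat I_j}(g_t-Eg_t)=T^{-1/2}\sum_{t\in I_j^0}(g_t-Eg_t)+o_P(1).
$$
Lemma A.1 and (A.4) also give $\hat Q_j-T^{-1}\sum_{t\in I_j^0}Q_t\to_p0$.

By (A.1), (A.5) and Assumption 4, the estimated and oracle splits are both ignorable given $U$. They share $\bar Q_j$, $\bar\Sigma_j$ and the targets, and their vectors $\zeta_T$ differ by $o_P(1)$. This proves (i), and (A.2) then gives (iii).

By (A.4), $t_T$ has the same regime index in both splits with probability tending to one. Choose $\theta_{t_T}$ as the target of that regime. Proposition 1 gives (ii).

Steps 1 and 2 do not use the randomness of $U$. For $U=1$ under Assumption 2, (A.5) verifies (3.1). Theorem 1, with $K=1$ and trimming $\epsilon/2$, then replaces Step 3. $\blacksquare$

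**• Proof of Theorem 3:**

We first evaluate the largest standardized sum over $\mathcal I_K$.

**Lemma A.2** Let $\xi_t$ be i.i.d. with a fixed law that has mean zero, unit variance and a finite moment generating function near zero. If $K\to\infty$ and $K\log^2T=o(T)$, then
$$
K^{-1/2}\max_{I\in\mathcal I_K}|I|^{-1/2}\Big|\sum_{t\in I}\xi_t\Big|\ \to_p\ \sqrt{2\Upsilon(\epsilon)/\epsilon}.
$$

*Proof.* By Komlós, Major and Tusnády (1976), the partial sums can be coupled with a Brownian motion $\mathcal B$ so that the maximal error is $O_P(\log T)$. Write $\mathcal B(I)=\int_Id\mathcal B$.

Rounding real endpoints outward to integers changes $\mathcal B(I)$ by $O_P(K\sqrt{\log T})$ and increases $|I|$ by at most $2K$, uniformly in $I$. Since $K\log T/\sqrt T=o(\sqrt K)$, we may replace the sums by $\mathcal B(I)$ and allow real endpoints.

By Brownian scaling and symmetry, it remains to find the limit of $K^{-1/2}\sup_I\mathcal B(I)/\sqrt{|I|}$. Here $I\subset[0,K]$ has length $|I|\ge\epsilon K$ and $n(I)\le K$ components.

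*A penalized problem.* For $a\in\mathbb R$ and $b>0$, let
$$
V_K(a,b)=K^{-1}\sup_I\{\mathcal B(I)-a|I|-b\,n(I)\},
$$
where the supremum is over all finite unions of intervals in $[0,K]$. This is an upward truncated variation in the sense of Łochowski and Miłoś (2013). We derive its limit for completeness.

Let $Y_t=\mathcal B_t-at+L^0_t-L^b_t$ be the reflection of $\mathcal B_t-at$ in $[0,b]$, started at zero. The regulators $L^0$ and $L^b$ increase only at $0$ and at $b$, respectively. Over any interval, the increment of $\mathcal B_t-at$ is at most $b$ plus the increment of $L^b$. Hence $KV_K\le L^b_K$.

For each excursion of $Y$ from zero that reaches $b$ by time $K$, take the interval from its start to its last visit to $b$ by time $K$. These intervals attain the bound, so $KV_K=L_K^b$. The long-run rate of the upper regulator is $a/(e^{2ab}-1)$ (Harrison, 1985, Chapter 5). With $\varphi(x)=x/(e^x-1)$ and $\varphi(0)=1$, we obtain
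$$
V_K(a,b)\to_pv(a,b)=\varphi(2ab)/(2b).
$$

*Upper bound.* If $|I|=\lambda K$ and $n(I)\le K$, then $\mathcal B(I)/K\le V_K(a,b)+a\lambda+b$. Substituting $x=2ab$ gives
$$
\inf_{a,b}\{v(a,b)+a\lambda+b\}=\inf_{b>0}\Big\{\frac{\Upsilon(\lambda)}{2b}+b\Big\}=\sqrt{2\Upsilon(\lambda)} .
$$
Since $\varphi>0$, the ratio $\Upsilon(\lambda)/\lambda$ is nonincreasing. Fix $\delta>0$. Every $\lambda\in[\epsilon,1]$ therefore has a pair $(a,b)$ with
$$
v(a,b)+a\lambda+b<\sqrt{2\lambda\Upsilon(\epsilon)/\epsilon}+\delta .
$$
The same pair works in a neighborhood of $\lambda$, so finitely many pairs cover $[\epsilon,1]$. Convergence of $V_K$ at these pairs proves the upper bound.

*Lower bound.* The function $\varphi$ is strictly convex, and $\varphi'$ increases from $-1$ to $0$. For $\lambda\in(\epsilon,1)$, let $x$ solve $\varphi'(x)=-\lambda$. Then $\Upsilon(\lambda)=\lambda x+\varphi(x)$. This is positive because $\varphi(x)>\max(0,-x)$, and the same argument gives $\Upsilon(\epsilon)>0$.

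Take $b>\sqrt{\Upsilon(\lambda)/2}$ and $a=x/(2b)$, and let $I$ attain $V_K(a,b)$. The function $V_K$ is convex, and $(-|I|/K,-n(I)/K)$ is a subgradient at $(a,b)$. Each coordinate of a subgradient lies between the corresponding difference quotients. Since $v$ is differentiable,
$$
\frac{|I|}K\to_p-\partial_av=\lambda>\epsilon,\qquad \frac{n(I)}K\to_p-\partial_bv=\frac{\Upsilon(\lambda)}{2b^2}<1 .
$$
Thus $I$ is feasible with probability tending to one. Moreover,
$$
\mathcal B(I)/K\to_pv+a\lambda+\Upsilon(\lambda)/(2b)=\Upsilon(\lambda)/b .
$$
Let $b\downarrow\sqrt{\Upsilon(\lambda)/2}$ and then $\lambda\downarrow\epsilon$. The concave function $\Upsilon$ is continuous on $(0,1)$, so the lower bound follows. $\square$

We return to the theorem. Normalize $u_t$ to unit variance, and let $e_t$ be the standardized residual of $X_t$ on $u_t$. Then $Z_t=\rho_Te_t+(1-\rho_T^2)^{1/2}Z_t^0$, where the $Z_t^0$ are i.i.d. standard normal and independent of $\mathcal W$.

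Put $\xi_t=e_tu_t$. For a blind $I$, conditionally on $\mathcal W$,
$$
|I|^{-1/2}\sum_{t\in I}Z_tu_t\sim N\Big(\rho_T|I|^{-1/2}\sum_{t\in I}\xi_t,\ (1-\rho_T^2)|I|^{-1}\sum_{t\in I}u_t^2\Big).
$$
By Lemma A.1, the averages of $u_t^2$ and of $Z_t^2u_t^2$ over $I$ tend to one in probability, uniformly over $\mathcal I_K$. Let $\Psi(x)=P(|N+x|>z)$. Then, uniformly over blind rules,
$$
P(AR_I>z^2)=E\,\Psi\Big(\rho_T|I|^{-1/2}\sum_{t\in I}\xi_t\Big)+o(1).
$$
The function $\Psi$ increases with $|x|$, and the set that maximizes its absolute argument is $\mathcal W$-measurable. Each $\xi_t$ is a product of two independent standard normals, so Lemma A.2 applies and completes the proof. $\blacksquare$

**• Proof of Theorem 4:**

*Part (i).* The error of the IV estimator is
$$
\frac{(1,-\bar\theta_I)\sum_{t\in I}(g_t-Eg_t)}{|I|/r_T+(0,1)\sum_{t\in I}(g_t-Eg_t)}.
$$
In $\mathcal P_T$, the arrays $g_t$ and $r_Tm_t$ are independent across $t$ with bounded moments, so they have regular sums.

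For an unrestricted rule, Lemma A.1 bounds the centered sum by $O_P(\sqrt{KT})$. For a blind rule, $\sum_{t\in I}(g_t-m_t)$ has second moment $O(T)$, and $\sum_{t\in I}(m_t-Em_t)=O_P(\sqrt{KT}/r_T)$. In both cases the centered sum is $O_P(a_TT/r_T)$. The claim follows from $|I|\ge\epsilon T$ and $a_T\to0$.

*Part (ii).* The eigenvalues of $\Xi_t$ lie in $[1/4,3]$. The Kullback–Leibler divergence between two such Gaussian laws is therefore at most $C|\Xi-\Xi'|^2$.

Let $n=\lfloor T/(2K)\rfloor$ and form $K$ consecutive blocks of length $2n$. For $\chi\in\{-1,1\}^K$, set $\theta_t=a\chi_k$ on the first half of block $k$ and $\theta_t=-a\chi_k$ on its second half. Set $\theta_t=0$ on any remaining dates, and $\sigma_t=1$ throughout.

Let $I(\chi)$ be the union of the halves on which $\theta_t=a$. It has $Kn\ge T/4$ elements for large $T$, so it belongs to $\mathcal I_K$. We use two families of laws:

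- for blind rules, $\beta_t=\theta_t$ and $a=c_1\sqrt{K/T}$;
- for unrestricted rules, $\beta_t=0$ and $a=c_1r_T\sqrt{K/T}$.

Both lie in $\mathcal P_T$ for large $T$. In both, the two possible densities $f_+$ and $f_-$ of a block have divergence at most $Cc_1^2$. By Pinsker's inequality, $\int\min(f_+,f_-)\ge1/2$ for small $c_1$.

Draw $\chi$ uniformly and then draw the data. Next draw $\chi'$ from the posterior of $\chi$ given the data, using independent randomization. The pairs $(\text{data},I(\chi))$ and $(\text{data},I(\chi'))$ have the same law.

Given $\chi$, the set $I(\chi)$ is produced by a constant rule. The set $I(\chi')$ is produced by a randomized rule based on the data. In the first family, the law of $Z_t$ given $W_t$ is $N(X_t/r_T,1-r_T^{-2})$ for every $\chi$. The posterior then depends only on $W_1,\dots,W_T$, so this second rule is blind.

Let $F$ be the fraction of blocks with $\chi_k'\ne\chi_k$. Then
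$$
EF=\int\frac{f_+f_-}{f_++f_-}\ge\frac12\int\min(f_+,f_-)\ge\frac14 .
$$
Since $F\le1$, it follows that $P(F\ge1/8)\ge1/7$.

The two targets are $\bar\theta_{I(\chi)}=a$ and $\bar\theta_{I(\chi')}=a(1-2F)$. On the event $F\ge1/8$, the estimate $\hat\theta(\text{data},I(\chi'))$ is at least $a/8$ away from one of these numbers. By the equality in law,
$$
P\big(|\hat\theta(\text{data},I(\chi))-\bar\theta_{I(\chi)}|\ge a/8\big)+P\big(|\hat\theta(\text{data},I(\chi'))-\bar\theta_{I(\chi')}|\ge a/8\big)\ge\tfrac17 .
$$
Hence some $\chi$ and one of the two rules give an error of at least $a/8$ with probability at least $1/14$. This proves the bound $r_T\sqrt{K/T}$ for unrestricted rules and the bound $\sqrt{K/T}$ for blind rules.

It remains to obtain the term $r_T/\sqrt T$ for blind rules. Let $I$ be the full sample, and compare the constant paths $\theta_t=\pm c_1r_T/\sqrt T$ with $\beta_t=0$ and $\sigma_t=1$. For small $c_1$, the total variation distance between the two laws is at most $1/2$. Under one of them, the error is at least $c_1r_T/\sqrt T$ with probability at least $1/4$. Taking the larger of the two blind bounds completes the proof. $\blacksquare$

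**• Proof of Theorem 5:**

Let $\hat\theta$ be the full-sample IV estimator. Under $P^0$, the endpoints of the interval are
$$
\hat\theta\pm zr_T/\sqrt T+o_P(r_T/\sqrt T).\tag{A.6}
$$

Fix $b>0$. Let $P^b$ agree with $P^0$ up to date $\lfloor T/2\rfloor$. After that date, set
$$
\theta_t=br_T/\sqrt T,\qquad \beta_t=0,\qquad \sigma_t^2=1+\theta_t/C_T .
$$
For large $T$, this law lies in $\mathcal P_T$ and satisfies Assumption 3, with equality in part (iii).

Since $r_T/C_T$ is bounded, each $\Xi_t$ changes by $O(T^{-1/2})$. The divergence of $P^b$ from $P^0$ is therefore bounded. Hence $P^b$ is contiguous to $P^0$, and (A.6) also holds under $P^b$.

Under $P^b$ we have $T^{-1/2}\sum_tZ_ty_t\to_dN(b/2,1)$ and $r_TT^{-1}\sum_tZ_tX_t\to_p1$. Thus $\sqrt T\hat\theta/r_T\to_dN(b/2,1)$, while the coefficient at date $1$ is zero. The coverage tends to $P(|N+b/2|\le z)$, which is arbitrarily small for large $b$. $\blacksquare$
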